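# Lower Bounds for Traversing Equivalence Classes of Staged Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swaps and resizes are the standard operators for moving between staged trees. We show that they do not connect all square-free staged trees with a given interpolating polynomial, contrary to a proposition of Görgen and Smith. Any polynomial-preserving operators added to repair this must sometimes move a label past a number of others that is linear in the number of atoms. For square-free staged trees of bounded depth, with non-staged intermediate trees allowed, connectivity is PSPACE-complete and shortest connections can be exponentially long. We then consider binary trees with a common parametrization, in which a stage may occur twice on a path and may be swapped with itself. Here every step preserves the model. Connectivity is again PSPACE-complete, and distances can be exponential in the square root of the number of atoms.

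**Keywords:** Algebraic Statistics; Chain Event Graphs; Reconfiguration; Staged Trees.

## 1. Introduction

A *staged tree* describes a discrete statistical model by an event tree in which certain vertices share their transition probabilities [10]. One model usually has many such descriptions. Görgen and Smith [6] proposed two operators for moving between them. The *swap* exchanges two consecutive levels of a subtree, and the *resize* contracts or expands a subtree. A swap preserves the *interpolating polynomial*, which is the formal sum of the atomic probabilities.

Two statements in [6] concern *square-free* trees, where no stage occurs twice on a path. Proposition 2 asserts that two such trees with the same polynomial are joined by *naïve* swaps, whose intermediate trees need not be staged. Theorem 1 asserts that two such trees represent the same model exactly when they are joined by swaps and resizes. The operators have since been used to study toric structure [5] and score equivalence [8].

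For Bayesian networks, Chickering [1] showed that equivalent graphs are joined by local moves, one for each arc on which they differ. This suggests three questions about staged trees. Do local operators suffice? Are the connecting sequences short, and can we decide efficiently whether one exists? Can square-freeness be relaxed?

We answer these questions with three constructions. The first two, in Section 3, concern square-free staged trees with a common polynomial. Theorem 1 gives, for every $k$, two such trees on $8k+52$ atoms which cannot be joined by resizes and by steps moving each label past at most $k$ others. So Proposition 2 of [6] is false, and no operators of bounded depth repair it. Theorem 2 shows that, for fixed $k$, deciding whether two such trees can be joined is PSPACE-hard, and that $2^{\Omega(N)}$ steps may be needed on $N$ atoms.

The third construction, in Section 4, concerns binary trees which represent the same model with the same stages. Theorem 3 shows that when a stage may occur twice on a path, and may be swapped with itself, connectivity by swaps and resizes is PSPACE-complete and may need $2^{\Omega(\sqrt N)}$ steps. So the main theorem of [6] does not extend to trees in which every label has degree at most two. We do not contradict its assertion that *statistically equivalent square-free* trees can be joined.

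Earlier work supplies tools which avoid the operators. The algorithm of [4] lists the staged trees with a given square-free polynomial, and [2] tests statistical equivalence through maximum likelihood estimators. On binary trees the swap is the medial law of universal algebra. It is known that neither this law nor any finite set of laws generates all identities of a generic linear operation $rx+sy$: see [9]. That result corresponds to a single stage repeated without bound. We know of no earlier hardness result or superpolynomial distance bound for swaps. Our reductions start from the constraint logic of Hearn and Demaine [7], in the language of solution graphs of formulas [3].

## 2. Staged Trees and Their Operators

A *labelled tree* is a finite rooted tree in which every non-leaf vertex has at least two outgoing edges, with distinct labels. The set of these labels is the *floret* of the vertex. The leaves are called *atoms*, and $N$ denotes their number. The *word* of an atom lists the labels on its path, and its *monomial* is their product. The interpolating polynomial is the sum of these monomials. We write trees as nested sums, with a product $FG$ denoting $F$ followed at every leaf by $G$. We abbreviate $[\theta]=\theta+\bar\theta$, where $\theta$ and $\bar\theta$ are distinct labels.

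**Definition 1 (Staged tree).** A labelled tree is *staged* if any two florets are equal or disjoint. The distinct florets are then called *stages*. The tree is *square-free* if no path meets a stage twice. Its *model* consists of the distributions on the atoms obtained by giving the labels positive values which sum to one in each stage.

**Definition 2 (Swap and resize).** Let $X$ be a set of at least two edges leaving a vertex, whose heads all have the same floret $Y$. A *naïve swap* performs the replacement
$$\sum_{x\in X}x\sum_{y\in Y}y\,T_{xy}\;\longmapsto\;\sum_{y\in Y}y\sum_{x\in X}x\,T_{xy},$$
provided the result is a labelled tree. It is a *swap* if both trees are staged.

Two staged trees with the same model are related by a *resize* if one arises from the other by contracting edges which do not end in leaves and then relabelling.

In [6] the upper vertex of a swap is not in the stage $Y$. This is automatic for square-free trees. For other trees we allow $X=Y$, as is done in [5, proof of Proposition 3.4]. Our resizes include every model-preserving resize of [6].

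**Definition 3 (Range).** A *rearrangement of range $k$* replaces a labelled tree by another on the same atoms, permuting each word so that every label changes its order relative to at most $k$ others. A *$k$-path* is a sequence of such rearrangements and of resizes.

A naïve swap has range one, and any rearrangement within $k+1$ consecutive levels has range $k$. All steps keep the atoms fixed. Two trees with the same polynomial are *joined* if a sequence of steps leads from one to the other, for some matching of their atoms which preserves monomials. For square-free staged trees this matching is unique.

The following operation is standard: see [5, Section 2.1].

**Lemma 1 (Lifting).**

(a) *If every path from a vertex $v$ of a staged tree meets the stage $Y$, then swaps make $Y$ the floret of $v$. They keep the stages and only move the first $Y$-label after $v$ forward in each word.*

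(b) *Square-free staged trees with the same stages and polynomial are joined by swaps.*

*Proof.* (a) If $v$ is not in $Y$, lift $Y$ inductively at each child and swap at $v$. (b) Every monomial contains a label from the root floret of the second tree. Lift this stage to the root of the first. Corresponding subtrees now have equal polynomials, and induction applies. ∎

A *$c$-tree* is a rooted tree whose non-leaf vertices have at least two children, whose edges are blank or carry indeterminates of $c$, and whose path products sum to $c$. Blanks are omitted from words. If a monomial $z$ divides a term $\omega$, the *weight of $\omega$ relative to $z$* is $2^{\deg z-\deg\omega}$. We use the following form of Kraft's inequality.

**Lemma 2.** *Let $z$ be the product of the labels above a vertex $v$ of a $c$-tree. The atoms below $v$ have total weight at least one relative to $z$. Equality holds exactly when the subtree at $v$ is binary and has no blank edges.*

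*Proof.* The total is one at a leaf. By induction, each child of $v$ contributes at least $1/2$, and at least one if its edge is blank. ∎

We next give a condition under which resizes cannot help. Say that an indeterminate $\theta$ *implies* another indeterminate $\eta$ if every term of $c$ containing $\theta$ contains $\eta$. Call $c$ *separated* if every $\eta$ occurs exactly once in some term whose other indeterminates do not imply $\eta$.

**Lemma 3.** *Consider a $k$-path starting at a staged tree with separated polynomial $c$. After renaming some labels and making the others blank, all its trees are $c$-trees, every atom keeps its monomial, and every resize leaves all words unchanged.*

*Proof.* For a label $\theta$, let $\mu_\theta$ be the vector counting its occurrences in each atom. For a stage $s$ put $\mu_s=\sum_{\theta\in s}\mu_\theta$. Every $\theta\in s$ has strictly smaller support than $s$: go to a highest vertex in $s$ and continue to a leaf while avoiding $\theta$.

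For positive data $u$, the maximum likelihood estimate is [2, Proposition 11]
$$\hat p_\omega=\prod_\theta(\mu_\theta\cdot u)^{\mu_\theta(\omega)}\Big/\prod_s(\mu_s\cdot u)^{\mu_s(\omega)}.\tag{2.1}$$
By unique factorization, for every ray $R$ the vector
$$H(R)=\sum_{\mu_\theta\in R}\mu_\theta-\sum_{\mu_s\in R}\mu_s$$
depends only on the model. This is the invariant of [2, Corollary 16].

Let $\mathcal K$ be the cone generated by the vectors $\mu_\eta$ of the initial tree. Suppose $\mu_\eta=\sum_\theta\lambda_\theta\mu_\theta$ with $\lambda\geq0$. Every $\theta\neq\eta$ with $\lambda_\theta>0$ implies $\eta$. Evaluating at the term provided by separation gives $\lambda_\eta=1$, so the other coefficients vanish. Hence the $\mu_\eta$ span distinct extreme rays of $\mathcal K$, and each has an entry equal to one.

We claim that throughout the path all label vectors lie in $\mathcal K$, and that the ray of each $\mu_\eta$ carries exactly one label, with vector $\mu_\eta$. Rearrangements do not change these vectors, so consider a resize. If some new label vector lies outside $\mathcal K$, choose one with minimal support. Its ray has $H=0$, so it also contains a stage vector. The labels of that stage have smaller supports and so lie in $\mathcal K$, a contradiction.

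Since the labels of a stage do not all have the same support, no stage vector lies on an extreme ray. By invariance of $H$, the new label vectors on the ray of $\mu_\eta$ therefore sum to $\mu_\eta$. The entry equal to one shows that there is only one of them. This proves the claim. Rename that label $\eta$ and make all remaining labels blank.

Finally, the number of occurrences of $\eta$ above a vertex is the minimum of $\mu_\eta$ over the atoms below it. So a vertex retained by a contraction has the same indeterminates above it in both trees. Consecutive retained vertices differ by at most one indeterminate, and hence the words agree. ∎

## 3. Lower Bounds for Square-Free Trees

### 3.1 Polynomial Equivalence and Operators of Bounded Range

Our first example has two branches which read the same stages in opposite orders. Four further atoms can be attached to either branch, but they have too little weight to form a branch of their own. Put
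$$L(A,F)=\bar y_1A+y_1\bigl(\bar y_2A+y_2(\cdots(\bar y_mA+y_mF)\cdots)\bigr),$$
and define $L'(A,F)$ in the same way with the order $y_m,\dots,y_1$. Let
$$\begin{aligned}
T&=[e]\,L\bigl([f],\,[h][f]+g[e']\bigr)+[f'][e']\,L'(1,[h']),\\
S&=[f][e]\,L(1,[h])+[e']\,L'\bigl([f'],\,[h'][f']+g[e]\bigr).
\end{aligned}$$
The florets of $T$ are $\{e,\bar e,f',\bar f'\}$, $\{h,\bar h,g\}$ and the pairs $\{\theta,\bar\theta\}$ for $\theta=f,e',h',y_1,\dots,y_m$. So $T$ is staged and square-free, and by symmetry so is $S$. Both have depth $m+3$ and $8m+20$ atoms, with polynomial
$$c=[e][f]L(1,[h])+[e'][f']L'(1,[h'])+g[e][e']\,y_1\cdots y_m.\tag{3.1}$$

**Theorem 1.** *For every $k\geq1$ there are two square-free staged trees on $8k+52$ atoms which have the same interpolating polynomial and are not joined by any $k$-path.*

*Proof.* Take $m=k+4$. The only implications in (3.1) are from $g,h,\bar h,h',\bar h'$ to the $y_j$, and each $y_j$ occurs in a term without these five labels. So $c$ is separated, and by Lemma 3 it suffices to consider rearrangements of $c$-trees.

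Follow the atom $\omega=gee'y_1\cdots y_m$ in a $c$-tree. Suppose the $y$-labels above a vertex on its path have index set $J$, with $|J|=s\geq1$. Relative to the labels above that vertex, the three summands of (3.1) supply weight at most
$$2^{s-\max J},\qquad 2^{s-(m+1-\min J)},\qquad 2^{s-m}.$$
The last number is at most each of the other two. By Lemma 2, one of the first two exceeds $1/4$, so
$$\max J\leq s+1\quad\text{or}\quad\min J\geq m-s.\tag{3.2}$$
Taking $s=1$, the first $y$-label of $\omega$ has index at most $2$ or at least $m-1$.

That index is $1$ in $T$ and $m$ in $S$. So some step changes the first $y$-label from $y_i$, with $i\leq2$, to $y_j$, with $j\geq m-1$. Apply (3.2) just below $y_i$ in the new tree. Since $i,j\in J$, both alternatives give $s\geq m-2$. Thus $y_i$ has changed its order relative to at least $m-3=k+1$ labels, a contradiction. ∎

For $k=1$ this is a counterexample to [6, Proposition 2] on 60 atoms. The linear order of the bound is optimal: words have length less than $N$, so one rearrangement of range $N$ joins any two trees with the same polynomial.

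**Remark 1.** The trees $T$ and $S$ have different models, although [6, Lemma 1] would make them equivalent. Let $\pi$ be the probability of seeing all of $y_1,\dots,y_m$ given that $f$ or $\bar f$ occurs, and define $\pi'$ using $f'$. With $Y=y_1\cdots y_m$, the tree $T$ gives $\pi=Y(1-g)/(1-Yg)<Y=\pi'$, while $S$ gives $\pi'<\pi$. The results of this section therefore concern polynomial equivalence. We return to statistical equivalence in Section 4.

### 3.2 Connectivity and Distance

We call a formula in conjunctive normal form *two-sided* if every clause has two or three literals on distinct variables, every clause is assigned a side $+$ or $-$, and no literal occurs twice on the same side. Its *solution graph* joins satisfying assignments which differ in one variable.

**Lemma 4.**

(a) *It is PSPACE-hard to decide whether two solutions of a two-sided formula are connected.*

(b) *For every $t$, some two-sided formula with $5t$ variables has two connected solutions at distance at least $2^t$.*

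*Proof.* (a) An AND/OR constraint graph is a cubic multigraph whose edge weights at each vertex are $(1,1,2)$ or $(2,2,2)$. An orientation is legal if every vertex has incoming weight at least two. Deciding whether two legal orientations are connected by single edge reversals through legal orientations is PSPACE-complete [7, Corollary 6]. Take a variable for each edge, and at each vertex let $a,b,d$ be the literals saying that its edges point inward. Weights $(2,2,2)$ give the clause $a\vee b\vee d$. Weights $(1,1,2)$ give $a\vee d$ and $b\vee d$, which we put on opposite sides. Discard the tautologies caused by loops.

(b) We encode the classical Chinese rings puzzle. For $1\leq i\leq t$ take the clauses
$$\begin{aligned}
+:&\quad u_i\vee v_i\vee g_i,\quad \neg u_i\vee\neg v_i,\quad \neg g_i\vee f_i,\quad \neg z_i\vee z_{i-1},\\
-:&\quad \neg f_i\vee u_{i-1},\quad \neg g_i\vee z_{i-2},\quad \neg z_i\vee v_i,
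\end{aligned}$$
omitting those with an index below one. Say that bit $i$ is $1$ if $u_i$ holds, $0$ if $v_i$ holds, and undecided otherwise. A bit $i>1$ can be undecided only if bit $i-1$ is $1$ and all earlier bits are $0$. In particular, at most one bit is undecided. Conversely, a change of bit $i$ permitted by this rule is made by switching on $z_1,\dots,z_{i-2},f_i,g_i$, changing the bit in two steps, and switching these off in reverse order. The permitted changes form the reflected Gray code, a path with $2^t-1$ edges. Its ends, with all auxiliary variables false, are the required solutions. ∎

Fix $k\geq 1$, put $m=k+2$, and let $\varphi$ be a two-sided formula with $n$ variables. We represent each variable by a two-state Markov chain, whose direction of reading is its truth value.

The *chain* of a variable $x$ has nodes $(t,i)$ for $0\leq t\leq m$ and $i\in\{+,-\}$. Its $t$-th layer has an *arc* from each $(t-1,i)$ to each $(t,j)$, and every arc is a separate indeterminate. The nodes $(0,i)$ are the *terminals* of the literal $x$, and the nodes $(m,i)$ are those of $\neg x$. A terminal with sign $i$ *belongs* to the clause on side $i$ containing its literal, if there is one. The *port* of a terminal $w$ is
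$$P_w=[e_w]\bigl(p_C[h_w]+\bar p_C\bigr)\ \text{ if $w$ belongs to $C$},\qquad P_w=[e_w]\ \text{ otherwise}.$$
The four ports of a chain have disjoint labels. Define
$$c_\varphi=\sum_{\lambda}P_{\mathrm{start}(\lambda)}\Bigl(\prod_{a\in\lambda}a\Bigr)P_{\mathrm{end}(\lambda)}+\sum_C\Bigl(r_C[p_C]+p_Cq_C\prod_{w\in C}[e_w]\Bigr),$$
where $\lambda$ runs over the $m$-arc paths of all chains. We call the terms of the two sums *chain atoms* and *clause atoms*. For fixed $k$ there are $O(n)$ terms, each of degree at most $k+8$. The only implications are from $h_w,\bar h_w,q_C$ to $p_C$, so the terms $r_Cp_C$ show that $c_\varphi$ is separated.

Let $F_w$ be the tree which walks from the terminal $w$ to the other end of its chain and then reads the port there. Given a solution $\alpha$, choose in every clause a terminal of a true literal, called its *host*. The tree $T_\alpha$ joins the following summands at a common root:

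- $r_C[p_C]$ for each clause $C$;
- $F_wP_w$ for each terminal $w$ of a true literal which is not a host;
- $[e_w]\bigl(p_C([h_w]F_w+q_C\prod_{w'\in C\setminus w}[e_{w'}])+\bar p_CF_w\bigr)$ for the host $w$ of each clause $C$.

Its polynomial is $c_\varphi$, and root labels occur nowhere else. The other florets are pairs of arcs at a node, in the direction of reading, pairs $\{\theta,\bar\theta\}$, and the triples $\{h_w,\bar h_w,q_C\}$ of hosts. Distinct florets are disjoint, so $T_\alpha$ is a square-free staged tree.

**Proposition 1.** *If $\alpha$ and $\beta$ are connected solutions, then $T_\alpha$ and $T_\beta$ are joined by naïve swaps, for any choices of hosts.*

*Proof.* We first change the host of $C$ from $w$ to another terminal $w'$ of a true literal. Lemma 1 turns $F_{w'}P_{w'}$ into $P_{w'}F_{w'}$. Dropping the index $C$, the two summands can then be written as
$$[e_w]\bigl(p([h_w]F_w+q[e_{w'}]E)+\bar pF_w\bigr)+[e_{w'}]\bigl(p[h_{w'}]F_{w'}+\bar pF_{w'}\bigr),$$
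where $E$ is the factor of the third terminal of $C$, or $1$. One naïve swap at the root and two below $p$ give
$$p\bigl([h_w][e_w]F_w+q[e_w][e_{w'}]E+[h_{w'}][e_{w'}]F_{w'}\bigr)+\bar p\bigl([e_w]F_w+[e_{w'}]F_{w'}\bigr).$$
Up to a naïve swap below $q$, this is symmetric in $w$ and $w'$. Undoing the steps with their roles exchanged makes $w'$ the host.

Now let two adjacent solutions differ in $x$. Every clause has a literal which is true in both, so we can arrange that the chain of $x$ contains no host. For an arc $a$, let $B_a$ be the tree which reads forward from its head through the final port, and then backward from its tail through the initial port. The chain currently contributes $\sum_a aB_a$, summed over its first layer.

Suppose the two arcs entering an inner node are at the root, with subtrees $B_a$. Both subtrees begin with the two arcs leaving that node, so a naïve swap brings these arcs to the root. Below each such arc $b$ we obtain a square-free staged tree with the stages and polynomial of $B_b$, and Lemma 1 turns it into $B_b$. Proceeding layer by layer brings the last layer to the root. A final application of Lemma 1 below these arcs gives the summands $F_wP_w$ of the opposite literal. The procedure is reversible, which covers both changes of value. ∎

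For the converse we must control all $c_\varphi$-trees.

**Lemma 5.** *Suppose the set $Z$ of labels above a vertex $v$ of a $c_\varphi$-tree contains an arc. Then every atom containing $Z$ lies below $v$. The arcs in $Z$ form a path, and every terminal of their chain with a port label in $Z$ is an end of that path.*

*Proof.* All atoms containing $Z$ come from one chain. Call a node of that chain fixed if it lies on an arc of $Z$ or has a port label in $Z$. Suppose there are $\nu$ fixed nodes and that $Z$ has $\kappa$ arcs. Then $2^{m+1-\nu}$ paths pass through the fixed nodes, and each has $m-\kappa$ further arcs. By inspection, each port contributes a factor of at most one to the weight relative to $Z$. So the atoms containing $Z$ have total weight at most $2^{1+\kappa-\nu}$.

The graph of fixed nodes and arcs of $Z$ has $\nu-\kappa\geq1$ components. Lemma 2 now shows that it is connected and that no atom containing $Z$ is missing below $v$. ∎

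Call a terminal $w$ *exposed* if the word of some chain atom through $w$ has a label of $P_w$ before its first arc.

**Lemma 6.**

(a) *In every $c_\varphi$-tree, every clause has an exposed terminal.*

(b) *Suppose a terminal of $x$ is exposed in a $c_\varphi$-tree $U$, and a terminal of $\neg x$ is exposed in a $c_\varphi$-tree $U'$. Then, between $U$ and $U'$, some label of some atom changes its order relative to at least $k+1$ others.*

*Proof.* (a) The clause atoms of $C$ have total weight $3/4$ relative to the monomial $1$. For each of them, consider the vertex just below the first non-blank edge of its path. Distinct such vertices have disjoint sets of atoms below them, each of weight at least $1/2$ by Lemma 2. If these sets contained only clause atoms of $C$, there would be just one such vertex. Its label would divide all clause atoms of $C$, which is impossible. Hence another atom begins with one of their labels. That atom is a chain atom, and it exposes a terminal of $C$.

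(b) In $U$, take the vertex just below the first arc $a$ of an exposing atom. By Lemma 5, $a$ is in the first layer, and the labels $Z$ above this vertex are $a$ and labels of its initial port. In $U'$ we similarly obtain a set $Z'$ with an arc $a'$ in the last layer. Since $m\geq3$, some atom contains $Z\cup Z'$, and by Lemma 5 it passes through both vertices. In $U'$ its first arc is $a'$. In $U$ its first arc is $a$, so Lemma 5 forces all its other $m-1=k+1$ arcs to precede $a'$. ∎

**Theorem 2.** *Fix $k\geq1$. Let $\mathcal O$ be any family of rearrangements of range $k$ and resizes which contains all naïve swaps. Consider pairs of square-free staged trees of depth at most $k+8$ with a common interpolating polynomial.*

(a) *Deciding whether a pair is joined by steps from $\mathcal O$ is PSPACE-hard. It is PSPACE-complete for naïve swaps, with or without resizes.*

(b) *There is $\varepsilon_k>0$ such that, for infinitely many $N$, some pair on $N$ atoms is joined by naïve swaps but needs at least $2^{\varepsilon_kN}$ steps from $\mathcal O$.*

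*Proof.* Let $U_0,\dots,U_\ell$ be a $k$-path from $T_\alpha$ to $T_\beta$, read as $c_\varphi$-trees by Lemma 3. Let $Q_i$ be the set of assignments satisfying every literal with an exposed terminal in $U_i$. By Lemma 6, each $Q_i$ is a nonempty subcube of solutions and $Q_i\cap Q_{i+1}\neq\emptyset$. Only hosts are exposed in $T_\alpha$ and $T_\beta$, so $\alpha\in Q_0$ and $\beta\in Q_\ell$. Hence $\alpha$ and $\beta$ are connected, at distance at most $n(\ell+1)$. Together with Proposition 1 and Lemma 4, this gives the hardness in (a) and, since $N=O(n)$, also (b).

For membership in PSPACE, note that every intermediate tree has fewer than $2N$ edges and that a proposed step can be checked in polynomial time. For a resize, equality of models is checked by comparing the factorizations (2.1). Savitch's theorem completes the proof. ∎

For naïve swaps, the bound in (b) is optimal up to the value of $\varepsilon_k$. A labelled tree is determined by its words, so at most $((k+8)!)^N$ trees share the polynomial.

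## 4. Statistically Equivalent Trees with Repeated Stages

In this section all florets have the form $\{\theta,\bar\theta\}$. A naïve swap then exchanges two complete florets. It is therefore a swap, and it preserves both the stages and the model.

**Example 1.** The tree
$$x\bigl(\bar y+y(\bar z+z(x+\bar x[h]))\bigr)+\bar x\bigl(\bar z+z(\bar y+y(x+\bar x))\bigr)$$
admits no swap, because no two siblings are in the same stage. Moving $[h]$ to the other vertex with monomial $x\bar xyz$ gives a different tree with the same stages and polynomial.

To obtain hardness, we first encode a two-sided formula $\varphi$ by exchanges between small square-free trees. We then realize exactly these exchanges by swaps in one large tree.

### 4.1 Exchanges Between Small Trees

A *unit* is the polynomial of a square-free tree with florets $\{\theta,\bar\theta\}$. It *offers* $s$ if each of its terms contains $s$ or $\bar s$. To *cross* two units at $s$ is to replace
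$$sA_1+\bar sA_0,\quad sB_1+\bar sB_0\qquad\text{by}\qquad sA_1+\bar sB_0,\quad sB_1+\bar sA_0.$$
We keep three multisets of units, called *pools* and indexed by $0,+,-$. Crossing two units of one pool at $s$ is *legal* if each of the three pools contains at least two units offering $s$.

Every variable $x$ is placed in pool $0$ and has the *options* $x$ and $\neg x$. Every clause $C$ is placed in the pool of its side and has an option $(C,l)$ for each literal $l\in C$. Each option $o$ has its own stage $\{s_o,\bar s_o\}$ and a set $\Gamma(o)$ of options which it enables:
$$\Gamma(l)=\{(C,l):l\in C\},\qquad \Gamma(C,l)=C\setminus\{l\}.$$
Write $\Gamma(I)=\bigcup_{o\in I}\Gamma(o)$. A variable or clause with option set $O$ contributes to its pool the units
$$M=\sum_{I\subseteq O}\;\prod_{o\in I}s_o\prod_{o\in O\setminus I}\bar s_o\prod_{o'\in\Gamma(I)}[s_{o'}],\qquad K_o=s_o+\bar s_o\prod_{o'\in\Gamma(o)}[s_{o'}]\quad(o\in O).$$
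In this state we call it *idle*. The unit $M$ offers exactly the $s_o$ with $o\in O$, and $K_o$ offers only $s_o$.

Crossing $M$ and $K_o$ at $s_o$ *selects* the option $o$, and crossing back *releases* it. One of the two resulting units, denoted $M_o$, offers exactly $s_o$ and the $s_{o'}$ with $o'\in\Gamma(o)$. The other offers only $s_o$.

A variable or clause is a *guard* of $o$ if one of its options enables $o$. Since $\varphi$ is two-sided, each of the two pools other than that of $o$ contains at most one guard of $o$. Add one spare unit $[s_o]$ to such a pool if it contains a guard, and two if it does not. For a solution $\alpha$, let $\Sigma_\alpha$ be the state in which every variable has selected its true literal and all clauses are idle.

**Proposition 2.** *Legal crossings lead from $\Sigma_\alpha$ to $\Sigma_\beta$ if and only if $\alpha$ and $\beta$ are connected. Their number is at least the distance between $\alpha$ and $\beta$.*

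*Proof.* We claim that in every reachable state each variable or clause is idle or has selected one option $o'$. In the latter case, $M_{o'}$ may also have been crossed with the spare of one $o\in\Gamma(o')$. This last crossing yields two units which offer only $s_o$, since each has a term of degree one.

To prove the claim, consider the units offering a given $s_o$ in such a state.

- In the pool of $o$, there are two if its variable or clause is idle, or has selected $o$ with $M_o$ intact. Crossing them selects or releases $o$. Otherwise there is only one.
- In another pool without a guard, there are two equal spares. Crossing them changes nothing.
- In a pool with a guard, there are at most two, and there are two only if the guard has selected some $o'$ enabling $o$. They are then $M_{o'}$ and the spare, or the result of crossing these.

This proves the claim. It also shows that $o$ can be selected or released only if each of its guards has selected an option enabling it. So $(C,l)$ can change only while $l$ is selected. A literal $l$ can change only while every clause $C$ containing it has selected some $(C,l')$ with $l'\neq l$.

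By induction, $l$ is selected whenever $(C,l)$ is, and every clause contains a selected literal. Giving each variable its most recently selected value therefore produces a walk in the solution graph, with at most one step per crossing.

Conversely, let two adjacent solutions differ in $x$. Every clause mentioning $x$ has a true literal on another variable. Let these clauses select such literals, change the selection of $x$, and return the clauses to idle. All these crossings are legal. ∎

### 4.2 Realizing the Exchanges by Swaps

Three units, one from each pool, form a *triple*
$$\langle A_0,A_+,A_-\rangle=bA_0+\bar b\,(b'A_++\bar b'A_-).$$
Put $D=\langle1,1,1\rangle$. The *keys* are the polynomials $D$, $[b']$ and $s_oD+\bar s_o$, the last for every option $o$. Each key has only one tree with florets $\{\theta,\bar\theta\}$, because at each vertex only one stage is offered.

Choose the least $d\geq3$ such that $2^{d-1}$ is at least the number of keys and the size of each pool. Pad the pools to size $2^d$ with copies of the unit $1$. Start with the complete tree
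$$[\xi_1][\xi_1]\cdots[\xi_d][\xi_d].$$
Its leaves have *addresses* $w\in\{00,01,10,11\}^d$, where $w_j$ records in order the two labels from the $j$-th stage. Call $01$ and $10$ *mixed*, and group addresses with the same monomial into a *class*.

At the $2^d$ addresses with all coordinates mixed, attach trees of triples which together use up the pools of $\Sigma_\alpha$. Two further classes have $w_1\in\{00,11\}$ and all other coordinates mixed. In each of these, attach one copy of every key, at distinct addresses. Attach nothing elsewhere, and call the result $S_\alpha$.

This is a binary staged tree with $O(n^2)$ atoms in which no path meets a stage more than twice. Crossing preserves the sum of the units in a pool, and every $\Sigma_\alpha$ arises from the all-idle state by crossings, legal or not. So all the trees $S_\alpha$ have the same stages and polynomial, and hence the same model.

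**Proposition 3.** *Swaps join $S_\alpha$ to $S_\beta$ if and only if legal crossings lead from $\Sigma_\alpha$ to $\Sigma_\beta$. Each swap accounts for at most $3\cdot2^d$ crossings.*

*Proof.* In a tree $U$ reached by swaps, every atom still has an address, found by reading its $\xi$-labels in order. Let $U_w$ be the tree obtained by following $w$ at the $\xi$-vertices and suppressing those vertices. It is square-free, and we call its polynomial the *content* of $w$. We show by induction that the fully mixed addresses always hold triples, that the pools change only by legal crossings, and that other contents are only permuted within their classes.

A swap of two different stages changes no address, and hence no content. Consider a swap of the $j$-th $\xi$-stage with itself at a vertex $v$. Let $\rho$ be the word of labels above $v$ other than $\xi$-labels. The addresses compatible with the path to $v$ fall into groups of four which differ only in coordinate $j$. For each such $w$, the word $\rho$ is a path from the root of $U_w$. In every group, the two contents with $w_j$ mixed exchange their terms divisible by $\rho$.

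If $\rho$ is empty, this permutes contents within classes. Otherwise all four contents differ from $1$. This forces $j=1$, and the group consists of two triples and two keys. So $\rho$ begins a word of a key. That key is not $[b']$, because no triple offers $b'$. If $\rho$ begins a word of $D$, the triples exchange whole units and the pools are unchanged.

In the remaining case, $\rho$ is $\bar s_o$, or $s_o$ followed by a possibly empty initial segment of a word of $D$. Both triples then offer $s_o$, so all their six units do. The exchange crosses their units at $s_o$ in one or more pools. These crossings are legal, and they remain legal as they are performed, since crossed units still offer $s_o$. This proves one implication and the bound on the number of crossings.

For the converse, suppose the $\xi$-levels are on top. By Lemma 1 we may put the two levels of any $\xi_j$ last among them. A single swap then transposes the contents of two addresses which differ only by $01\leftrightarrow10$ in coordinate $j$. These transpositions generate all permutations within each class. So we can place any two triples and the two copies of any key in one group with $j=1$.

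Let $\rho$ be a word of $D$, and use the key $D$. Within the subtree of that group, lift the stages of $\rho$ successively above the two $\xi_1$-levels. Swap these two levels below $\rho$, and lift them back. This exchanges one unit between the two triples, so units can be redistributed freely within each pool.

To perform a legal crossing at $s_o$, first assemble two triples from six units offering $s_o$, including the two to be crossed. Then use the same procedure with the key $s_oD+\bar s_o$, taking $\rho$ to be $s_o$ followed by the word of $D$ for the relevant pool. This performs exactly the required crossing. Once the pools are those of $\Sigma_\beta$, we move all units and keys to their places in $S_\beta$ and finish with Lemma 1(b). ∎

**Theorem 3.** *Consider pairs of binary staged trees with the same stages and interpolating polynomial, in which no path meets a stage more than twice. Each pair represents one model. Allow resizes and swaps, including swaps of a stage with itself.*

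(a) *Some pairs are not joined, and deciding whether a pair is joined is PSPACE-complete.*

(b) *There is $\varepsilon>0$ such that, for infinitely many $N$, some pair on $N$ atoms is joined but needs at least $2^{\varepsilon\sqrt N}$ steps.*

*Proof.* We first check that the polynomial $c$ of $S_\alpha$ is separated. The addresses with no mixed coordinate have content $1$, and they show that $\xi$-labels imply nothing. Since $d\geq3$, each $\xi$-label occurs exactly once in some address with content $1$. For the other labels, use the key terms $b$, $b'$, $\bar b'$, $\bar bb'$, $\bar s_o$ and $s_ob$. The keys $[b']$ and $D$ show that $b'$ does not imply $\bar b$ and that $b$ does not imply $s_o$.

The terms of $c$ have total weight one. By Lemma 2, every $c$-tree is binary and has no blank edges, so by Lemma 3 a resize can only rename labels. Propositions 2 and 3 now show that $S_\alpha$ and $S_\beta$ are joined exactly when $\alpha$ and $\beta$ are connected. The two solutions of $(x\vee\neg y)\wedge(\neg x\vee y)$ give a pair which is not joined. Hardness follows from Lemma 4(a), and membership in PSPACE follows as in Theorem 2.

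For (b), take the formulas of Lemma 4(b). At least $2^t/(3\cdot2^d)$ swaps are needed, where $2^d=O(t)$ and $N=O(t^2)$. ∎

## 5. Discussion

A common interpolating polynomial can be verified by comparing terms. Connectivity by the operators of [6] is a strictly finer relation, and a PSPACE-complete one. A search by swaps, or by any operators of bounded range, can miss square-free staged trees with the given polynomial and can reach others only after exponentially many steps. Methods which work directly with the polynomial, such as that of [4], are not subject to these bounds.

Theorem 3 shows that, once stages can occur twice, swaps and resizes meet the same obstacles inside a single statistical model. Equality of models can still be tested through (2.1), but failing to find a sequence of swaps and resizes does not show that two models differ.

Our bounds leave three questions. We have not determined the least depth at which square-free staged trees with a common polynomial fail to be joined by naïve swaps; our example has depth eight. We do not know whether $\sqrt N$ in Theorem 3 can be replaced by $N$. Finally, that theorem uses a growing number of stages, and it would be interesting to know whether one stage, repeated without bound, is already enough for PSPACE-hardness.

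## References

Numbered results are cited from the arXiv versions where these are listed.

[1] Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*, 87–98.

[2] Duarte, E., Marigliano, O. and Sturmfels, B. (2021). Discrete statistical models with rational maximum likelihood estimator. *Bernoulli* 27, 135–154. arXiv:1903.06110.

[3] Gopalan, P., Kolaitis, P. G., Maneva, E. and Papadimitriou, C. H. (2009). The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM J. Comput.* 38, 2330–2355.

[4] Görgen, C., Bigatti, A., Riccomagno, E. and Smith, J. Q. (2018). Discovery of statistical equivalence classes using computer algebra. *Internat. J. Approx. Reason.* 95, 167–184. arXiv:1705.09457.

[5] Görgen, C., Maraj, A. and Nicklasson, L. (2022). Staged tree models with toric structure. *J. Symbolic Comput.* 113, 242–268. arXiv:2107.04516.

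[6] Görgen, C. and Smith, J. Q. (2018). Equivalence classes of staged trees. *Bernoulli* 24, 2676–2692. arXiv:1512.00209.

[7] Hearn, R. A. and Demaine, E. D. (2005). PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theoret. Comput. Sci.* 343, 72–96. arXiv:cs/0205005.

[8] Hughes, C., Strong, P. and Shenvi, A. (2022). Score equivalence for staged trees. arXiv:2206.15322.

[9] Pollák, G. and Szendrei, Á. (1981). Independent basis for the identities of entropic groupoids. *Comment. Math. Univ. Carolin.* 22, 71–85.

[10] Smith, J. Q. and Anderson, P. E. (2008). Conditional independence and chain event graphs. *Artificial Intelligence* 172, 42–68.
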